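\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\AQ}{\mathcal{Q}_{\Scal}}
\newcommand{\Div}{D_{\alpha}(\AQ\|\Pcal)}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator*{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Pointwise Argument for the Disintegration\\ of PAC-Bayesian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

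\begin{document}
\maketitle

\begin{abstract}
Disintegrated PAC-Bayesian bounds certify one hypothesis drawn from a learned posterior.
The general bound of Viallard, Germain, Habrard and Morvant does so with a R\'enyi divergence.
However, its proof treats the sample and the hypothesis separately, with two applications of Markov's inequality, H\"older's inequality and a union bound.
We replace these four steps by one inequality between two real numbers, which is then averaged.
The proof needs no additional assumption.
It also lowers the confidence term from $\frac{2\alpha-1}{\alpha-1}\ln\frac{2}{\delta}$ to $\frac{\alpha}{\alpha-1}\ln\frac{1}{\delta}$, and we show that this value is optimal.
\end{abstract}

\section{Introduction}

PAC-Bayesian theory\footnote{See \citet{Alquier2024} for an introduction to the field.} \citep{ShaweTaylorWilliamson1997,McAllester1998} relates the generalization of a learner to the divergence between two distributions over hypotheses: a \emph{prior}, fixed in advance, and a \emph{posterior}, learned from the data.
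Its classical guarantees concern the risk averaged over the posterior.
When a single model is deployed, one wants a guarantee for that model.

\medskip\noindent
The \emph{disintegrated} bounds, which go back to \citet{Catoni2007} and \citet{BlanchardFleuret2007}, give such a guarantee for one hypothesis drawn from the posterior.
\citet{Rivasplata2020} stated a general version, whose complexity term is the log-ratio of the two densities at the drawn hypothesis.
The main theorem of \citet[Th.~2]{Viallard2024} has a R\'enyi divergence in its place.
This term does not depend on the draw, which makes the bound easier to minimize.
The theorem has recently been applied to majority votes, with its original constant, by \citet{Bastian2026}.
The only proof we know of is the original one, which builds two high-probability events, one for the hypothesis and one for the sample, and links them by H\"older's inequality.

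\medskip\noindent
In this paper, we show that these intermediate events are unnecessary.
We normalize the density ratio \emph{for each sample}, and the function to be bounded \emph{once for all samples}.
Wherever the bound fails, the density ratio is then at most $\delta$ times the product of the two normalized quantities, and this product has mean at most $1$.
This gives \emph{(i)} a complete proof in a few lines, whose only tool is the concavity of the logarithm, and \emph{(ii)} the best possible confidence term.

\medskip\noindent
Section~\ref{sec:setting} fixes the notations and states the theorem of \citet{Viallard2024}.
Section~\ref{sec:contrib} proves it in a stronger form and compares the proof with earlier ones.
Section~\ref{sec:action} applies the argument to neural networks, and Section~\ref{sec:conclu} concludes.
The main proof is given in full in Section~\ref{sec:main}; the Appendix contains only the proofs of two complements.

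\section{Setting and basics}
\label{sec:setting}

\subsection{General notations}

We keep the setting of \citet{Viallard2024}.
A learning sample $\Scal\sim\Dcal^m$ consists of $m$ independent examples from a distribution $\Dcal$ on a space $\Zcal$.
The hypothesis set $\Hcal$ carries a reference measure; $\Mcal(\Hcal)$ is the set of probability densities on $\Hcal$, and $\Mcal^*(\Hcal)$ is the subset of strictly positive ones.
From $\Scal$ and a prior $\Pcal\in\Mcal^*(\Hcal)$, a deterministic algorithm $A:\Zcal^m\times\Mcal^*(\Hcal)\to\Mcal(\Hcal)$ produces the posterior $\AQ\triangleq A(\Scal,\Pcal)$.
One draws $\Scal$ and then $h$, so that
\[
\PP_{\Scal\sim\Dcal^m,\,h\sim\AQ}(\,\cdot\,)=\EE_{\Scal\sim\Dcal^m}\ \PP_{h\sim\AQ}(\,\cdot\,),
\]
with the usual understanding that the probabilities in the statements are well defined.
We write $\Ibf[\cdot]$ for an indicator.
The R\'enyi divergence of order $\alpha>1$ is
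\begin{equation}
\label{eq:renyi}
\Div\triangleq\frac{1}{\alpha-1}\ln\EE_{h\sim\Pcal}\left[\left(\frac{\AQ(h)}{\Pcal(h)}\right)^{\alpha}\right],
\end{equation}
and may be $+\infty$.
Throughout, $\beta\triangleq\frac{\alpha}{\alpha-1}$, so that $\frac1\alpha+\frac1\beta=1$ and $\frac\alpha\beta=\alpha-1$.
We will use Young's inequality for numbers:
\begin{equation}
\label{eq:young}
xy\le\frac{x^\alpha}{\alpha}+\frac{y^\beta}{\beta}\qquad\text{for all } x,y\ge0.
\end{equation}
It is trivial if $xy=0$; otherwise, concavity gives $\ln\big(\frac1\alpha x^\alpha+\frac1\beta y^\beta\big)\ge\ln x+\ln y$.

\subsection{Disintegrated PAC-Bayesian bound}

The theorem to be proved is the following.
In applications, the function $\phi$ measures the gap between the true and the empirical risks.

\begin{theorem}[{\citealp[Th.~2]{Viallard2024}}]
\label{theorem:original}
Let $\Dcal$ be a distribution on $\Zcal$, $\Hcal$ a hypothesis set, $\Pcal\in\Mcal^*(\Hcal)$ a prior, $A:\Zcal^m\times\Mcal^*(\Hcal)\to\Mcal(\Hcal)$ an algorithm, and $\phi:\Hcal\times\Zcal^m\to(0,+\infty)$ a measurable function.
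Let $\alpha>1$ and $\delta\in(0,1]$, and set
\[
M\triangleq\EE_{\Scal'\sim\Dcal^m}\ \EE_{h'\sim\Pcal}\left[\phi(h',\Scal')^{\frac{\alpha}{\alpha-1}}\right]\in(0,+\infty].
\]
Then
\[
\PP_{\Scal\sim\Dcal^m,\,h\sim\AQ}\left(\frac{\alpha}{\alpha-1}\ln\phi(h,\Scal)\le\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta+\Div+\ln M\right)\ge1-\delta.
\]
\end{theorem}

\section{Disintegration by a pointwise inequality}
\label{sec:contrib}

\subsection{Our main contribution: a direct proof}
\label{sec:main}

Since $\frac{\alpha}{\alpha-1}\ln\frac1\delta\le\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta$, the next statement contains Theorem~\ref{theorem:original}.

\begin{theorem}[Sharp Disintegrated PAC-Bayes Bound]
\label{theorem:sharp}
Under the assumptions of Theorem~\ref{theorem:original},
\[
\PP_{\Scal\sim\Dcal^m,\,h\sim\AQ}\left(\frac{\alpha}{\alpha-1}\ln\phi(h,\Scal)\le\frac{\alpha}{\alpha-1}\ln\frac1\delta+\Div+\ln M\right)\ge1-\delta.
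\]
\end{theorem}

\begin{proof}
With the convention $1/\infty=0$, define three functions of $(h,\Scal)$:
\[
r\triangleq\frac{\AQ(h)}{\Pcal(h)},\qquad
x\triangleq\frac{r}{e^{\Div/\beta}},\qquad
y\triangleq\frac{\phi(h,\Scal)}{M^{1/\beta}}.
\]
The definitions of $D_\alpha$ and $M$ say that $\EE_{h\sim\Pcal}x^\alpha\le1$ for every $\Scal$, and that $\EE_{\Scal\sim\Dcal^m}\EE_{h\sim\Pcal}y^\beta\le1$ (each mean is $1$ if its denominator is finite, and $0$ otherwise).

The bound fails exactly on the event $B\triangleq\{\delta y>e^{\Div/\beta}\}$.
On $B$ the divergence is finite, and multiplying by $x$ gives $r\le\delta xy$.
So, by Equation~\eqref{eq:young}, for every $\Scal$,
\begin{equation}
\label{eq:main}
\PP_{h\sim\AQ}(B)\ =\ \EE_{h\sim\Pcal}\big[r\,\Ibf[B]\big]\ \le\ \delta\EE_{h\sim\Pcal}[xy]\ \le\ \delta\left(\frac1\alpha+\frac1\beta\EE_{h\sim\Pcal}y^\beta\right).
\end{equation}
The mean of the right-hand side over $\Scal\sim\Dcal^m$ is at most $\delta\big(\frac1\alpha+\frac1\beta\big)=\delta$.
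\end{proof}

\noindent
Note that Theorem~\ref{theorem:original} itself does not even require concavity.
Either $y\le x^{\alpha-1}$ or $x\le y^{\beta-1}$, because $(\alpha-1)(\beta-1)=1$; hence $xy\le x^\alpha+y^\beta$.
Used in place of Equation~\eqref{eq:young}, this bounds the probability of $B$ by $2\delta$.
Replacing $\delta$ by $\frac\delta2$ gives the confidence term $\frac{\alpha}{\alpha-1}\ln\frac2\delta$, which is still below the one of Theorem~\ref{theorem:original}.

\subsection{Comparison with the proof of \citet{Viallard2024}}

Let $M_\Scal\triangleq\EE_{h\sim\Pcal}\phi(h,\Scal)^\beta$.
The original proof has four steps:
\emph{(i)}~Markov's inequality in $h$, at level $\frac\delta2$, compares $\phi$ with its posterior mean;
\emph{(ii)}~H\"older's inequality bounds this mean in terms of $\Div$ and $M_\Scal$, which is the change of measure of \citet{Begin2016};
\emph{(iii)}~Markov's inequality in $\Scal$, at level $\frac\delta2$, compares $M_\Scal$ with $M$;
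\emph{(iv)}~a union bound joins the two events.

\medskip\noindent
Normalizing two functions and applying Equation~\eqref{eq:young} is the textbook proof of H\"older's inequality \citep[Th.~3.5]{Rudin1987}.
Our whole proof thus has the size of step~\emph{(ii)} alone, written out from first principles.
Two changes make the other three steps disappear.
First, we estimate the probability of failure directly, and not the posterior mean of $\phi$.
Second, we normalize $\phi$ with $M$, whereas H\"older's inequality at fixed $\Scal$ normalizes it with $M_\Scal$.
The right-hand side of Equation~\eqref{eq:main} is then \emph{affine} in $M_\Scal$.
It can simply be averaged, so $M_\Scal$ needs no tail bound and $\delta$ need not be split.

\subsection{Comparison with other arguments of the literature}

Young's inequality has been used for generalization bounds before.
\citet{ChuRaginsky2023} base their decorrelation lemma on an Orlicz version of it.
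\citet[Th.~4]{Viallard2024} use its case $\alpha=2$ to obtain a parametrized bound; there it replaces step~\emph{(ii)} only, and the other three steps remain.

\medskip\noindent
The term $\frac{\alpha}{\alpha-1}\ln\frac1\delta$ is known in information-theoretic bounds.
It appears in the work of \citet{Esposito2021}, and in Theorem~9 of \citet{Viallard2024}.
The latter is proved with Markov's and H\"older's inequalities on $\Hcal\times\Zcal^m$, and is the closest earlier argument.
\citet{Liu2026} recover bounds of this kind from the data processing inequality.
In these single-draw results, the complexity term is averaged over all samples, so it depends on the unknown $\Dcal$.
Normalizing $r$ separately for each $\Scal$ is what keeps the observable divergence $\Div$ in Theorem~\ref{theorem:sharp}.

\medskip\noindent
Lastly, keeping a data-dependent complexity term inside a joint expectation is the mechanism behind the bounds of \citet{Catoni2007}, \citet{Rivasplata2020} and \citet{HellstromDurisi2020}, where this term is $\ln r$.
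One could pass from $\ln r$ to $\Div$ by bounding the tail of $\ln r$, but that route again takes two tail bounds and a union bound.

\subsection{Optimality of the confidence term}

At the level of generality of Theorem~\ref{theorem:original}, no longer proof can give a better confidence term.

\begin{proposition}
\label{prop:optimal}
Let $\alpha>1$, $\delta\in(0,1)$ and $C<\frac{\alpha}{\alpha-1}\ln\frac1\delta$.
For any $\Dcal$ and $m$, and any set $\Hcal$ of two hypotheses, there are $\Pcal$, $A$ and $\phi$ as in Theorem~\ref{theorem:original} such that
\[
\PP_{\Scal\sim\Dcal^m,\,h\sim\AQ}\left(\frac{\alpha}{\alpha-1}\ln\phi(h,\Scal)\le C+\Div+\ln M\right)<1-\delta.
\]
\end{proposition}

\section{The argument in action}
\label{sec:action}

For neural networks, \citet{Viallard2024} identify a hypothesis with its weight vector in $\mathbb{R}^d$, and choose among $T$ Gaussian priors after seeing $\Scal$.
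Our argument covers this choice as well.
Given a measurable loss $\ell:\Hcal\times\Zcal\to[0,1]$, let $R_\Dcal(h)$ and $R_\Scal(h)$ be the means of $\ell(h,\cdot)$ under $\Dcal$ and on $\Scal$, and let $\kl(a\|b)\triangleq a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

\begin{corollary}
\label{corollary:nn}
Let $m\ge8$, $\sigma>0$ and $\delta\in(0,1]$.
Let $\Pcal_t=\Ncal(\vbf_t,\sigma^2I_d)$, for $1\le t\le T$, be priors fixed independently of $\Scal$, and let $\AQ=\Ncal(\wbf,\sigma^2I_d)$, where $\wbf$ is a measurable function of $\Scal$.
Then
\[
\PP_{\Scal\sim\Dcal^m,\,h\sim\AQ}\left(\forall t,\ \ \kl\big(R_\Scal(h)\|R_\Dcal(h)\big)\le\frac1m\left[\frac{\|\wbf-\vbf_t\|_2^2}{\sigma^2}+\ln\frac{2T\sqrt m}{\delta^2}\right]\right)\ge1-\delta.
\]
\end{corollary}

\noindent
The last term is $\ln\frac{16T\sqrt m}{\delta^3}$ in Corollary~6 of \citet{Viallard2024}.
For the same priors and posterior, the bound therefore decreases by $\frac1m\ln\frac8\delta$, that is, by about $5.1/m$ when $\delta=0.05$.

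\section{Conclusion and future works}
\label{sec:conclu}

The general disintegrated bound with the R\'enyi divergence follows from one pointwise observation: $r\le\delta xy$ wherever the bound fails.
Averaging it proves the theorem of \citet{Viallard2024} under its original assumptions, with an optimal confidence term.

\medskip\noindent
This optimality is a worst case over $\phi$, the prior and the posterior.
It leaves open the best confidence term for a specific instantiation, such as the Gaussian one of Corollary~\ref{corollary:nn}.

\appendix

\section{Proof of Proposition~\ref{prop:optimal}}

\begin{proof}
By continuity, there is $p\in(\delta,1)$ with $C<\beta\ln\frac1p$.
Write $\Hcal=\{h_0,h_1\}$, with the counting measure.
For $\varepsilon\in(0,1)$ and for every $\Scal$, set
\[
\Pcal(h_1)=\varepsilon,\qquad \AQ(h_1)=p,\qquad \phi(h_1,\Scal)=1,\qquad \phi(h_0,\Scal)=\varepsilon^{2/\beta}.
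\]
Then $M=\varepsilon(1+\varepsilon-\varepsilon^2)$, and Equation~\eqref{eq:renyi} gives
\[
e^{\Div}=\frac1\varepsilon\left[p^\alpha+(1-p)^\alpha\left(\frac{\varepsilon}{1-\varepsilon}\right)^{\alpha-1}\right]^{\frac1{\alpha-1}}.
\]
As $\varepsilon\to0$, the sum $C+\Div+\ln M$ therefore tends to $C+\beta\ln p<0$.
Since $\beta\ln\phi(h_1,\Scal)=0$, for $\varepsilon$ small enough the bound fails whenever $h_1$ is drawn.
This happens with probability $p>\delta$.
\end{proof}

\section{Proof of Corollary~\ref{corollary:nn}}

We use the following inequality of \citet{Maurer2004}: if $\bar X$ is the average of $m\ge8$ independent and identically distributed variables with values in $[0,1]$ and mean $\mu$, then $\EE e^{m\,\kl(\bar X\|\mu)}\le2\sqrt m$.

\begin{proof}
Define $y\in(0,+\infty]$, a function of $(h,\Scal)$, by
\[
y^2\triangleq\frac{e^{m\,\kl(R_\Scal(h)\|R_\Dcal(h))}}{2T\sqrt m}.
\]
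Maurer's inequality and Tonelli's theorem give $\EE_{\Scal\sim\Dcal^m}\EE_{h\sim\Pcal_t}y^2\le\frac1T$ for each $t$.

Fix $\Scal$.
Let $s$ be the first index that minimizes $\|\wbf-\vbf_s\|_2$, and set
\[
\abf\triangleq\wbf-\vbf_s,\qquad
r\triangleq\frac{\AQ(h)}{\Pcal_s(h)},\qquad
x\triangleq r\,e^{-\|\abf\|_2^2/(2\sigma^2)}=\exp\left(\frac{\langle\abf,h-\vbf_s\rangle-\|\abf\|_2^2}{\sigma^2}\right).
\]
Under $\Pcal_s$, the variable $\langle\abf,h-\vbf_s\rangle$ is a centered Gaussian of variance $\sigma^2\|\abf\|_2^2$, so $\EE_{h\sim\Pcal_s}x^2=1$.

Let $B$ be the event that the bound fails for some $t$.
On $B$ it fails for $t=s$, which means that $\delta y>e^{\|\abf\|_2^2/(2\sigma^2)}$, and hence $r\le\delta xy\le\frac\delta2(x^2+y^2)$.
Therefore
\[
\PP_{h\sim\AQ}(B)=\EE_{h\sim\Pcal_s}\big[r\,\Ibf[B]\big]
\le\frac\delta2\left(1+\EE_{h\sim\Pcal_s}y^2\right)
\le\frac\delta2\left(1+\sum_{t=1}^T\EE_{h\sim\Pcal_t}y^2\right).
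\]
The mean of the last expression over $\Scal\sim\Dcal^m$ is at most $\delta$.
\end{proof}

\end{document}
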